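# CoverDDP: The Minimax Error of Data Parallel Training under Every Fixed Layer-wise Synchronization Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-bandwidth training systems such as DreamDDP follow a schedule that specifies which layers are synchronized after each iteration. The guarantee known for DreamDDP depends only on the period of this schedule, and the existing minimax theory requires all layers to be synchronized together. Neither can tell whether one schedule supports faster training than another.

We determine, up to logarithmic factors, the minimax error of smooth convex stochastic optimization under **every** fixed layer-wise schedule, for both IID and non-IID data. The error is governed by a covering problem. Each time interval has a price, set by the curvature of the layers that are not synchronized within it, and what matters is the cheapest cover of the training run. The lower bound holds for arbitrary randomized algorithms. The upper bound is attained by one algorithm, CoverDDP, which does not need to know the schedule in advance. As consequences, we show that the phases of a periodic schedule do not affect its minimax rate, and we find a schedule whose time to accuracy is near-optimal among all fixed schedules.

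## 1 Introduction

When a model is trained across distant data centers, communication can take far longer than computation. Local SGD [2] reduces this cost by averaging the replicas once every $H$ iterations. DreamDDP [1] and Streaming DiLoCo [3] spread the averaging over time, so that different layers travel in different iterations. DreamDDP also sends some layers more often when the link is idle, and FedLAMA [4] gives layers different periods. The object being designed is thus a *schedule*, with exponentially many possible values.

However, the theory does not distinguish these schedules. Tang et al. [1] prove that DreamDDP satisfies the classical Local SGD bound, which depends only on $H$, and then choose the schedule by throughput. Woodworth et al. [5] determine the optimal error when the entire model is synchronized every $H$ iterations. This leaves open how well one can train under a given schedule, and which schedule reaches a target accuracy first.

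In this work, we answer both questions for smooth convex objectives. Suppose that a set $U$ of layers is not synchronized during some interval, and that the objective has curvature $\beta(U)$ on these layers. We give the interval the price $\beta(U)^{-1/2}$. If the cheapest cover of the run costs $\Lambda$, then the schedule limits the error to order $B^2/\Lambda^2$, where $B$ bounds the distance to a minimizer. Gradient noise enters by allowing some iterations to remain uncovered.

We make the following contributions.

- We characterize the minimax error of every fixed schedule, periodic or not, for every distribution of curvature across layers (Theorem 1). Up to logarithms, the result of [5] is the special case of periodic full synchronization.
- We design CoverDDP, which turns any fixed schedule into a random sample of layers by waiting for a random time. It is accelerated and keeps the linear speedup in the number of workers (Theorem 2).
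- We evaluate all periodic schedules in closed form, and we determine the best time to accuracy over all fixed schedules (Corollaries 3 and 4).
- We show that the restriction to fixed schedules matters, since a random order can beat all fixed orders (Corollary 5).

## 2 Layer-wise Synchronized Training

### 2.1 Objective and Curvature

The model $w$ consists of $L$ layers of dimensions $d_1,\dots,d_L$. For $U\subseteq[L]$, let $w_U$ be $w$ with all other layers set to zero. We minimize a convex differentiable function $f$ that has a minimizer $w^*$ with $\|w^*\|\le B$. Write $f^*=f(w^*)$ and $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

**Definition 1. (Curvature Profile.)** A profile is a set function
$$\beta(U)=\max_{a\in\mathcal A}\sum_{l\in U}a_l,$$
where $\mathcal A\subset\mathbb R_{\ge0}^L$ is compact and $\beta_l:=\beta(\{l\})>0$ for all $l$. The function $f$ has this profile if $D(w+v,w)\le\frac12\beta(U)\|v\|^2$ whenever $v$ is supported on $U$. We write $\beta=\beta([L])$.

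This form is not an extra assumption. For a twice differentiable convex $f$ with bounded Hessian, the best constant on $U$ is
$$\sup_{w,\ \|x\|=1}\ \sum_{l\in U}\big\|(\nabla^2f(w)^{1/2}x)_{\{l\}}\big\|^2 .$$

**Example 1. (Common Profiles.)** Ordinary smoothness gives $\beta(U)=\beta$ for nonempty $U$. A block-diagonal quadratic upper bound gives $\beta(U)=\max_{l\in U}\beta_l$. Smoothness in each layer separately gives the *additive* profile $\beta(U)=\sum_{l\in U}\beta_l$.

### 2.2 Schedules and Algorithms

There are $K\ge2$ workers and $R$ iterations, and $f=\frac1K\sum_kf_k$. In the IID setting, $f_k=f$ for all $k$. In the non-IID setting, the $f_k$ are arbitrary differentiable convex functions. In each iteration, worker $k$ queries one point and receives an unbiased estimate of $\nabla f_k$ with variance at most $\sigma^2$, where $\sigma>0$. Each query uses fresh randomness.

**Definition 2. (Schedule.)** A schedule is a sequence $\mathcal S=(S_1,\dots,S_R)$ of subsets of $[L]$ with $S_R=[L]$. After iteration $r$, for each $l\in S_r$, every worker receives the layer-$l$ blocks of all stochastic gradients computed so far by all workers.

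Each query, and the final output $\hat w$, may be any measurable function of the available information and of shared randomness. This covers local SGD, local Adam, outer momentum and control variates, because their layer-$l$ states can be recomputed from layer-$l$ gradients. Our lower bound also allows the workers to broadcast a fixed number of extra bits, such as losses or clipping factors.

For given $\beta(\cdot)$, $B$, $\sigma$ and $K$, the minimax error is
$$\mathrm{Risk}(\mathcal S)=\sup_{d_1,\dots,d_L}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E f(\hat w)-f^* .$$

### 2.3 Challenges of Analyzing a Schedule

**Challenge 1: What should be measured?** Counting synchronizations is not enough. Suppose layer 1 is sent throughout the first half of the run and layer 2 throughout the second half. Both are sent about $R/2$ times, yet we will see that the non-IID error cannot decay polynomially in $R$.

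**Challenge 2: How can one accelerate in a prescribed order?** Accelerated coordinate methods choose their blocks at random. Here the order is imposed, and the objective may be built against it. Waiting for all layers before each step would let the slowest layer set the pace.

**Challenge 3: How can all samples be used?** Sending a layer with probability $p$ and scaling it by $1/p$ multiplies its noise variance by $1/p$. This loses the statistical rate of synchronous SGD.

## 3 CoverDDP Design

We first define the covering price and state the main theorem. We then give an accelerated method that needs only a random subset of layers in each step, and show how to extract such subsets from a fixed schedule.

### 3.1 The Covering Price of a Schedule

**Definition 3. (Covering Price.)** For an interval $I=\{r_1,\dots,r_2\}$ of iterations, its missed layers and its price are
$$U(I)=[L]\setminus(S_{r_1}\cup\dots\cup S_{r_2-1}),\qquad \pi(I)=\beta(U(I))^{-1/2}.$$
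Let $\Lambda(n)$ be the least total price of disjoint intervals that cover all but at most $n$ of the $R$ iterations. With the convention $1/0=\infty$, define
$$\mathcal E(\mathcal S)=\max_{0\le n\le R}\ \min\Big\{\frac{B^2}{\Lambda(n)^2},\ \frac{\sigma B}{\sqrt{Kn}}\Big\}.$$

These quantities can be computed by dynamic programming. A single iteration has price $\beta^{-1/2}$, and $\Lambda(R)=0$. Hence
$$\mathcal E(\mathcal S)\ge\frac{B^2}{\Lambda(0)^2}\ge\frac{\beta B^2}{R^2},\qquad \mathcal E(\mathcal S)\ge\frac{\sigma B}{\sqrt{KR}}.\tag{1}$$

**Theorem 1.** *There are universal constants $c_0,C_0>0$ such that, for every profile, every schedule and all $K,R,B,\sigma$,*
$$\frac{c_0\,\varepsilon_*}{\log^2(KR)}\ \le\ \mathrm{Risk}(\mathcal S)\ \le\ C_0\,\varepsilon_*\log^2(2R),$$
*where*
$$\varepsilon_*=\begin{cases}\min\{\beta B^2,\ \mathcal E(\mathcal S)\}&\text{for non-IID data},\\[2pt] \min\Big\{\beta B^2,\ \mathcal E(\mathcal S),\ \dfrac{\beta B^2}{R^2}+\dfrac{\sigma B}{\sqrt R}\Big\}&\text{for IID data}.\end{cases}$$

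**Proof Sketch.** A cheap cover yields a hard objective. It is a chain of hidden directions, and the directions assigned to an interval lie in the layers that the interval misses. Conversely, if CoverDDP fails to finish its steps within $R$ iterations, then its waiting intervals form a cover, which is cheap with high probability. Full proofs of all results are in the Appendix.

**Remark.** The term $\beta B^2$ corresponds to returning $0$. The last IID term corresponds to training on one worker. The schedule enters only through $\mathcal E(\mathcal S)$. In the example of Challenge 1, two intervals cover the run, so $\Lambda(0)\le\beta_1^{-1/2}+\beta_2^{-1/2}$ for every $R$.

### 3.2 Acceleration from a Random Subset of Layers

In each step, the workers communicate a common random set $X$ of layers. Let $p_l$ be the probability that $l\in X$, given the past. Define
$$Pv=v_X,\qquad Cv=\sum_{l\in X}\frac{v_{\{l\}}}{p_l}.$$
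A symbol without the superscript $k$ denotes the average over workers.

**Algorithm 1: CoverDDP**

*Input:* number of steps $N$, batch length $b$, learning rate $\eta$. Set $y_0=z_0=e_0^k=G_0^k=0$.

For $t=1,\dots,N$, on every worker $k$:

1. Form the message $m^k=e^k_{t-1}-\eta t\,G^k_{t-1}$.
2. Draw $X$ and average the messages on $X$, obtaining $Pm$.
3. Set $v_t=z_{t-1}+(2C-P)m$ and $z_t=z_{t-1}+Pm$.
4. Set $y_t=(1-\theta_t)y_{t-1}+\theta_tv_t$, where $\theta_t=2/(t+1)$.
5. Let $G_t^k$ be the mean of $b$ stochastic gradients at $y_t$.
6. Set $e_t^k=e_{t-1}^k-Pm^k-\eta t\,G_t^k$.

*Output:* $y_N$.

At $t=1$ the messages are zero, so nothing is sent. At $t=N$, lines 5 and 6 are needed only in the analysis.

The residual $e^k$ stores gradients that have not yet been sent, and each gradient enters $z+e$ with its ordinary weight. The factor $1/p_l$ affects only the query points. This addresses Challenge 3.

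For a partition $\mathcal P$ of $[L]$, define the norm $\|v\|_{\mathcal P}=\sum_{U\in\mathcal P}\sqrt{\beta(U)}\,\|v_U\|$.

**Definition 4. (Regular Sampling.)** Let $\kappa\ge\beta$. The sampling is $\kappa$-regular if the following hold in each step, conditionally on the past.

- The set $Z=\{l:p_l=0\}$ satisfies $\beta(Z)\le\kappa/N^2$.
- Some partition $\mathcal P$ satisfies $\mathbb E\|Cv\|_{\mathcal P}^2\le\kappa\,\mathbb E\|Pv\|^2$ for all $v$.

**Theorem 2.** *Let $\nu^2=\sigma^2/(Kb)$ and $\eta=\min\{1/(64\kappa),\,B/(\nu N^{3/2})\}$. For any $K\ge1$ and any $\kappa$-regular sampling,*
$$\mathbb Ef(y_N)-f^*\le\frac{192\,\kappa B^2}{N^2}+\frac{12\,\sigma B}{\sqrt{KbN}}.$$

**Remark.** The potential function in the proof does not involve the $p_l$. They may therefore change arbitrarily between steps, which is what permits arbitrary schedules.

### 3.3 Sampling from a Fixed Schedule

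Suppose a batch ends with iteration $r$. For $j\ge r$, let $U_j=U(\{r,\dots,j\})$, so that $U_r=[L]$. The workers draw a shared uniform $V\in(0,1)$ and set $V'=\max\{V,1/N\}$. Let $\tau$ be the last $j$ such that
$$\sqrt{\beta(U_j)/\beta}\ \ge\ V'.$$
The workers send their messages through the synchronizations $S_r,\dots,S_\tau$, so $X=S_r\cup\dots\cup S_\tau$. The next batch starts at iteration $\tau+1$.

If layer $l$ first arrives in $S_j$, put $x_l=\sqrt{\beta(U_j)/\beta}$. Then $l\in X$ exactly when $V'\le x_l$. Thus $p_l=x_l$ if $x_l\ge1/N$, and $p_l=0$ otherwise. Both the stopping decision and the weights $1/p_l$ can be computed as the layers arrive.

**Property 1. (Regular Waiting.)** This sampling is $48\beta$-regular for every schedule.

**Property 2. (Cheap Waiting.)** The interval $\{r,\dots,\tau\}$ has price at most $1/(V'\sqrt\beta)$, and $\mathbb E[1/V']=1+\ln N$.

Property 2 is immediate from the definitions. Property 1 holds because the layers with large weights $1/p_l$ have, jointly, small curvature.

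## 4 Analytical Studies

### 4.1 Staggering and Bubble Filling

Call a schedule *periodic* if, for $r<R$, layer $l$ belongs to $S_r$ exactly when $r$ lies in a fixed residue class modulo $H_l$.

**Corollary 3.** *For a periodic schedule with arbitrary phases, let*
$$W=\max_{1\le h\le R}h^2\,\beta(\{l:H_l\ge h\}).$$
*Then*
$$\max\Big\{\frac{WB^2}{32R^2},\frac{\sigma B}{\sqrt{KR}}\Big\}\le\mathcal E(\mathcal S)\le\max\Big\{\frac{4WB^2}{R^2},\frac{\sqrt2\,\sigma B}{\sqrt{KR}}\Big\}.$$

If all periods equal $H\le R$, then $W=\beta H^2$, as for full synchronization. Every assignment of layers to the $H$ iterations therefore has the same minimax rate, up to logarithms. This justifies choosing the assignment by throughput, as DreamDDP does. It also shows that the faster convergence per iteration observed in [1] does not reflect a polynomial improvement in the convex minimax rate.

The lower bound only uses that certain layers are synchronized at least $h$ iterations apart. Suppose bubble filling gives no extra synchronization to the layers in $U$. Then $\mathcal E(\mathcal S)\ge H^2\beta(U)B^2/(32R^2)$, so it can reduce $\mathcal E$ by at most a factor $O(\beta/\beta(U))$.

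### 4.2 Optimal Time to Accuracy

Let $c_l>0$ be the time to send layer $l$. Put $c(U)=\sum_{l\in U}c_l$, $c_{\rm tot}=c([L])$ and $\mathrm{Comm}(\mathcal S)=\sum_rc(S_r)$. Let $t_{\rm comp}$ be the computation time per iteration. With any amount of overlap, the training time is within a factor of two of $R\,t_{\rm comp}+\mathrm{Comm}(\mathcal S)$. Define
$$\phi(x)=\min_{c(X)\le x}\beta([L]\setminus X),\qquad Q=\sup_{x>0}x\sqrt{\phi(x)}.$$
Here $\phi(x)$ is the least curvature left unsynchronized after communicating for time $x$.

**Corollary 4.** *Let $0<\varepsilon\le\beta B^2$ and $R_\varepsilon=B\sqrt{\beta/\varepsilon}+\sigma^2B^2/(K\varepsilon^2)$.*

1. *Every schedule with $\mathcal E(\mathcal S)\le\varepsilon$ has $R\ge R_\varepsilon/2$ and $\mathrm{Comm}(\mathcal S)\ge\max\{c_{\rm tot},\,QB/\sqrt\varepsilon\}$.*
2. *For every $R\ge2R_\varepsilon$, some periodic schedule has $\mathcal E(\mathcal S)\le\varepsilon$ and*
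$$\mathrm{Comm}(\mathcal S)\le c_{\rm tot}+8\Big(2+\log_2\frac{c_{\rm tot}}{\min_lc_l}\Big)\frac{QB}{\sqrt\varepsilon}.$$

The least time to reach $\mathcal E(\mathcal S)\le\varepsilon$ over all fixed schedules is therefore
$$\widetilde\Theta\big(t_{\rm comp}R_\varepsilon+c_{\rm tot}+QB/\sqrt\varepsilon\big).$$
For full synchronization, $Q$ is replaced by $c_{\rm tot}\sqrt\beta$. For example, take unit costs and the additive profile with $\beta_l=l^{-3}$. Then $Q=O(1)$, whereas $c_{\rm tot}\sqrt\beta\ge L$.

### 4.3 Random Order

**Corollary 5.** *Split the layers into groups $\mathcal L_1,\dots,\mathcal L_H$, and synchronize an independent uniformly random group after each iteration. Algorithm 1 with $N=R$ and $b=1$ achieves*
$$\mathbb Ef(y_R)-f^*\le\frac{192H^2B^2\max_h\beta(\mathcal L_h)}{R^2}+\frac{12\sigma B}{\sqrt{KR}}.$$

For an additive profile with balanced groups, the first term is $192H\beta B^2/R^2$. In contrast, under any fixed order of one group per iteration, an interval of length $\lceil H/2\rceil$ misses at least half the groups. For $H\le R$, this gives $\mathcal E(\mathcal S)\ge H^2\beta B^2/(18R^2)$. Randomizing the order thus gains a factor of order $H$ in this term, with the statistical term unchanged. The noiseless case of Corollary 5 is the known rate of accelerated coordinate descent [11].

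## 5 Related Works

**Partial Synchronization.** Our schedule model and the time-to-accuracy question come from DreamDDP [1]. Related systems are [3, 4]. To our knowledge, no earlier work gives matching upper and lower bounds for general layer-wise schedules.

**Minimax Distributed Optimization.** The closest result is [5]. For IID data and full synchronization with period $H$, it gives the rate
$$\frac{\beta B^2}{R^2}+\frac{\sigma B}{\sqrt{KR}}+\min\Big\{\frac{\beta H^2B^2}{R^2},\frac{\sigma B}{\sqrt R}\Big\},$$
capped at $\beta B^2$ and tight up to $\log^2K$. The graph oracle model [6] allows irregular communication, but transmits whole gradients.

Our hard instance builds on Nesterov's chain [10], random rotations [9], the odd–even split of [7], and the randomly masked gradients of [8, 5]. The new elements are the placement and scaling of the chain according to a cover, and the control of information that could pass between layers.

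**Block Coordinate Methods.** Accelerated methods with random blocks are well understood [11, 12]. Kovalev et al. [13] separate the oracle complexities of two blocks deterministically. Particular cyclic methods are analyzed in [14, 15, 16]. In our setting the order is arbitrary, the algorithm is unrestricted, and the gradients are noisy.

**Error Feedback and Acceleration.** Algorithm 1 combines error feedback [17] with optimistic anytime averaging [20, 21]. Accelerated error feedback was studied in [18, 19], whose bounds use global smoothness and contain additional terms that couple noise with compression. Random truncation with inverse-probability weights is a known debiasing device [22]. We apply it to the arrival of layers, with probabilities set by the curvature that is still missing.

## 6 Limitations

**Scope of the Bounds.** The results concern convex objectives and leave logarithmic gaps. The lower bound requires high-dimensional layers. It does not cover protocols that use one layer's slot to send a compressed copy of another layer. We do not characterize general random schedules.

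**Practical Use.** CoverDDP needs the profile, $B$ and $\sigma$. It keeps two model-sized buffers beyond the parameters and gradients, so it does not meet DreamDDP's memory constraint. We have not evaluated it experimentally.

## 7 Conclusion

One covering problem determines the best error attainable under any fixed layer-wise schedule, up to logarithmic factors. For periodic schedules, the phases can be chosen freely for overlap, while the frequencies should follow the curvature and cost of the layers. Logarithmically many frequencies suffice to compete with every fixed schedule.

## Appendix

### A. Upper Bound

**Lemma 1. (Smoothness across layers.)** *For all $x,y,v$, all $U$ and all partitions $\mathcal P$,*
$$\|(\nabla f(x)-\nabla f(y))_U\|^2\le2\beta(U)D(x,y),\tag{2}$$
$$\langle\nabla f(x)-\nabla f(y),v\rangle\le\|x-y\|_{\mathcal P}\|v\|_{\mathcal P}.\tag{3}$$

*Proof.* Let $g=\nabla f(x)-\nabla f(y)$. For every $v$,
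$$0\le D(x-v,y)=D(x,y)-\langle g,v\rangle+D(x-v,x).\tag{4}$$
Taking $v=g_U/\beta(U)$ gives (2).

Next, write $v$ as a convex combination of the vectors $v_U/\lambda_U$, where $U\in\mathcal P$ and $\lambda_U=\sqrt{\beta(U)}\|v_U\|/\|v\|_{\mathcal P}$, omitting zero terms. Jensen's inequality gives $D(x+v,x)\le\frac12\|v\|_{\mathcal P}^2$. Hence (4) yields $\langle g,v\rangle\le\frac12\|x-y\|_{\mathcal P}^2+\frac12\|v\|_{\mathcal P}^2$. Optimizing the scale of $v$ gives (3). ∎

**Lemma 2. (One-step inequality.)** *Let $\bar z_t=z_t+e_t$ and $\Phi_t=(\|\bar z_t-w^*\|^2+\|e_t\|^2)/(2\eta)$. Almost surely,*
$$\begin{aligned}t\langle G_t,v_t-w^*\rangle+\Phi_t-\Phi_{t-1}\le{}&\eta t^2\|G_t-G_{t-1}\|^2+2t\langle G_t,Cm-m\rangle\\&-\frac{\|Pm\|^2}{4\eta}-\eta t^2\|(G_{t-1})_Z\|^2.\end{aligned}$$

*Proof.* Write $e=e_{t-1}$, $a=tG_t$ and $a'=tG_{t-1}$, so that $m=e-\eta a'$. Put $e'=e-Pm=e-Pe+\eta Pa'$. The updates give
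$$\bar z_t=\bar z_{t-1}-\eta a,\qquad e_t=e'-\eta a,\qquad v_t=\bar z_{t-1}+e'-2\eta a'+2(Cm-m).$$
Since $\|e'\|^2-\|e\|^2=\eta^2\|Pa'\|^2-\|Pe\|^2$, we have
$$\Phi_t-\Phi_{t-1}=-\langle a,\bar z_{t-1}+e'-w^*\rangle+\eta\|a\|^2+\frac{\eta^2\|Pa'\|^2-\|Pe\|^2}{2\eta}.$$
The left side of the lemma therefore equals
$$\eta\|a-a'\|^2+2\langle a,Cm-m\rangle-\eta\|a'\|^2+\frac{\eta^2\|Pa'\|^2-\|Pe\|^2}{2\eta}.$$
To finish, use $\|a'\|^2\ge\|Pa'\|^2+\|a'_Z\|^2$ and $\|Pm\|^2\le2\|Pe\|^2+2\eta^2\|Pa'\|^2$. ∎

*Proof of Theorem 2.* Let $A_t=t(t+1)/2$, $g_t=\nabla f(y_t)$ and $\Delta_t=f(y_t)-f^*$. From $A_ty_t=A_{t-1}y_{t-1}+tv_t$, we obtain
$$A_t\Delta_t-A_{t-1}\Delta_{t-1}=t\langle g_t,v_t-w^*\rangle-A_{t-1}D(y_{t-1},y_t)-tD(w^*,y_t).\tag{5}$$
Take expectations in Lemma 2. The vectors $v_t$, $m$ and $Cm$ are determined before the batch is drawn, so $G_t$ may be replaced by $g_t$ in both inner products. Split $Cm-m=(Cm-m')-m_Z$, where $m'=m-m_Z$. Three terms must be bounded.

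*Sampling error.* Condition on the past. Then $m$ and $y=(1-\theta_t)y_{t-1}+\theta_tz_{t-1}$ are fixed, and $\mathbb E\,Cm=m'$. Also $\|y_t-y\|_{\mathcal P}\le2\theta_t\|Cm\|_{\mathcal P}$ and $\|m'\|_{\mathcal P}\le\mathbb E\|Cm\|_{\mathcal P}$. By (3),
$$\mathbb E\langle g_t,Cm-m'\rangle=\mathbb E\langle g_t-\nabla f(y),Cm-m'\rangle\le4\theta_t\mathbb E\|Cm\|_{\mathcal P}^2\le4\theta_t\kappa\,\mathbb E\|Pm\|^2.$$
After multiplication by $2t$, this is at most $\mathbb E\|Pm\|^2/(4\eta)$, because $t\theta_t\le2$ and $\eta\le1/(64\kappa)$.

*Layers that are not sampled.* This term vanishes for $t=1$. For $t\ge2$, inequality (2) and $\nabla f(w^*)=0$ give
$$\begin{aligned}-2t\langle g_t,m_Z\rangle&\le tD(w^*,y_t)+2t\beta(Z)\|m_Z\|^2\\&\le tD(w^*,y_t)+\Phi_{t-1}/N+\eta t^2\|(G_{t-1})_Z\|^2.\end{aligned}$$
The second line uses $\|m_Z\|^2\le4\eta\Phi_{t-1}+2\eta^2t^2\|(G_{t-1})_Z\|^2$ and $\eta t\beta(Z)\le1/(64N)$.

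*Gradient differences.* For $t\ge2$, inequality (2) gives
$$\mathbb E\|G_t-G_{t-1}\|^2\le3\nu^2+2\mathbb E\|g_t-g_{t-1}\|^2\le3\nu^2+4\beta\,\mathbb ED(y_{t-1},y_t),$$
and $4\eta\beta t^2\le A_{t-1}$. For $t=1$, we have $\mathbb E\|G_1\|^2\le\nu^2+2\beta D(w^*,y_1)$ and $2\eta\beta\le1$.

All terms involving $D$ are thus absorbed by (5). With $\Psi_t=\mathbb E[A_t\Delta_t+\Phi_t]$, we get
$$\Psi_t\le(1+1/N)\Psi_{t-1}+3\eta t^2\nu^2,\qquad \Psi_0\le B^2/(2\eta).$$
Since $(1+1/N)^N\le3$ and $\sum_{t\le N}t^2\le NA_N$,
$$\mathbb E\Delta_N\le\frac{3B^2}{\eta N^2}+9\eta N\nu^2.$$
Substituting $\eta$ proves the theorem. ∎

*Proof of Property 1.* The sets $U_j$ decrease with $j$. If $\{l:x_l\le x\}$ is nonempty, it is contained in $U_j$, where $j$ is the earliest arrival time of its members. Therefore
$$\beta(\{l:x_l\le x\})\le\beta x^2.$$
In particular, $\beta(Z)\le\beta/N^2$.

Let $\mathcal P$ consist of the nonempty sets among $Z$ and $Y_j=\{l:2^{-j-1}<p_l\le2^{-j}\}$ for $j\ge0$. Then $\beta(Y_j)\le4^{-j}\beta$, so
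$$\|Cv\|_{\mathcal P}\le2\sqrt\beta\sum_j\mathbf 1\{V\le2^{-j}\}\,\|v_{Y_j}\|.$$
Put $a_j=2^{-j/2}\|v_{Y_j}\|$. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$,
$$\mathbb E\|Cv\|_{\mathcal P}^2\le4\beta\sum_{i,j}2^{-|i-j|/2}a_ia_j\le24\beta\sum_ja_j^2\le48\beta\sum_lp_l\|v_{\{l\}}\|^2.$$
The last sum equals $\mathbb E\|Pv\|^2$. ∎

*Proof of the upper bound in Theorem 1.* Fix any $\varepsilon\ge\mathcal E(\mathcal S)$ and set
$$n=\Big\lceil\frac{\sigma^2B^2}{K\varepsilon^2}\Big\rceil-1,\qquad \ell=1+\ln R,\qquad N=\Big\lfloor\frac{B\sqrt{\beta/\varepsilon}}{4\ell}\Big\rfloor.$$
By (1), $n<R$ and $N\le R$. Since $\sigma B/\sqrt{Kn}>\varepsilon$, the definition of $\mathcal E$ implies $\Lambda(n)\ge B/\sqrt\varepsilon$.

If $N=0$, return $0$. Its error is at most $\beta B^2/2\le8\ell^2\varepsilon$. Otherwise let $b=\lfloor n/N\rfloor+1$, so that $(b-1)N\le n<bN$.

For the analysis, extend the schedule beyond $R$ by full synchronizations, and run Algorithm 1 with the waiting rule of Section 3.3. The actual algorithm returns $y_N$ if the last wait ends by iteration $R$, and returns $0$ otherwise.

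Suppose the run does not finish in time. Its waiting intervals, truncated to $[R]$, cover all but at most $(b-1)N\le n$ iterations. Truncation does not increase a price. Property 2 therefore gives
$$\sum_{t=2}^N\frac1{NV_t'}\ge\frac{\sqrt\beta\,\Lambda(n)}{N}\ge4(1+\ln N).$$
The summands are independent, lie in $[0,1]$, and have total mean at most $1+\ln N$. Since $\exp(x)\le1+2x$ on $[0,1]$, Markov's inequality bounds the probability of this event by $\exp(-2(1+\ln N))\le N^{-2}$.

By Theorem 2 and Property 1, the expected error is at most
$$\frac{(192\cdot48+1)\beta B^2}{N^2}+\frac{12\sigma B}{\sqrt{K(n+1)}}=O(\ell^2\varepsilon).$$
The parameters depend on the schedule only through $R$ and the target $\varepsilon$.

Returning $0$ gives the bound $\beta B^2$. For IID data, one worker can run Algorithm 1 alone with $X=[L]$, $\kappa=\beta$, $N=R$ and $b=1$. This gives the remaining term. ∎

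### B. Lower Bound

Let $J=\lceil\ln(8KR)\rceil\ge3$.

**Lemma 3. (A cover gives a hard instance.)** *Suppose disjoint intervals of finite total price $\Lambda$ leave at most $n$ iterations uncovered. For non-IID data and a universal constant $c_1>0$,*
$$\mathrm{Risk}(\mathcal S)\ge\frac{c_1}{J^2}\min\Big\{\beta B^2,\frac{B^2}{\Lambda^2},\frac{\sigma B}{\sqrt{Kn}}\Big\}.$$
*For IID data, the same holds with $\sigma B/\sqrt R$ included in the minimum. This extra term may be omitted if all the intervals have length one.*

*Proof.* **Step 1: Parameters.** Call each maximal uncovered run a *gap*. The intervals and gaps partition $[R]$ into *segments*. For an interval $I$, put $U_I=U(I)$ and $n_I=|I|$. For a gap, put $U_I=[L]$ and $n_I=K|I|$. There is at most one more gap than there are intervals, so
$$\Lambda':=\sum_I\beta(U_I)^{-1/2}\le2\Lambda+\beta^{-1/2}.$$

Call a segment *noisy* if $n_I\ge J$, except that intervals are never noisy in the non-IID case. Put $q_I=J/(8n_I)$ for noisy segments and $q_I=1$ otherwise. Let $n'$ be the sum of $n_I$ over noisy segments. Then $n'\le Kn+R$. Moreover, $n'\le Kn$ if the data are non-IID or all intervals have length one. It therefore suffices to prove an expected error of at least $\varepsilon/8$, where
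$$\varepsilon=\min\Big\{\frac{B^2}{48J^2\Lambda'^2},\ \frac{\sigma B}{17\sqrt{n'}}\Big\}.$$

Assign $J$ consecutive *nodes* to each segment, in time order, and let $M$ be the total number of nodes. For node $i$ of segment $I$, put $U_i=U_I$, $q_i=q_I$ and
$$\rho_i=\frac{\beta(U_i)^{-1/2}}{2J\Lambda'},\qquad \mu_i=B^2\Big(\rho_i+\frac{n_I}{2Jn'}\Big),$$
where the last fraction is omitted if $I$ is not noisy. Let $\lambda_i=\rho_{i-1}+\rho_i$ with $\rho_0=0$. Then $\sum_i\lambda_i\le1$ and $\sum_i\mu_i\le B^2$.

Choose $a\in\mathcal A$ attaining $\beta(U_i)$, and put $\alpha_{i,l}=a_l\mathbf 1\{l\in U_i\}/\beta(U_i)$. These weights sum to one over $l$, and
$$\beta(U_i)\sum_{l\in U}\alpha_{i,l}\le\beta(U)\quad\text{for every }U.\tag{6}$$
Independently in each layer $l$, draw uniformly random orthonormal vectors $v_{1,l},\dots,v_{M,l}$. The vectors $v_i=\sum_l\sqrt{\alpha_{i,l}}\,v_{i,l}$ are orthonormal, and $v_i$ is supported on $U_i$.

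**Step 2: The objective.** We will choose $\delta>0$ sufficiently small, and then choose the dimensions sufficiently large. Constants in $O(\delta)$ do not depend on the dimensions. Put
$$u_0=1,\qquad u_i(w)=\frac{\langle v_i,w\rangle}{\sqrt{\mu_i}},\qquad \psi(w)=\delta\sqrt{1+\|w\|^2/B^2}.$$
Let $h(x)=\max_{0\le g\le1}(gx-g^2/2)$. It vanishes for $x\le0$, and $h'$ is $1$-Lipschitz with values in $[0,1]$. Define
$$F_i=\psi+\lambda_i\,h\Big(\frac{u_{i-1}-u_i-\psi}{\lambda_i}\Big),\qquad f=\varepsilon\sum_{i=1}^MF_i.$$
Each $F_i$ is convex, since it is the maximum over $g\in[0,1]$ of $g(u_{i-1}-u_i)+(1-g)\psi-\lambda_ig^2/2$. Taking $g=0$ and $g=1$ gives
$$f\ge\varepsilon M\psi,\qquad f\ge\varepsilon(1/2-u_M).\tag{7}$$

The point $w^\circ=\sum_i\sqrt{\mu_i}v_i$ has norm at most $B$, and $f(w^\circ)=\varepsilon M\psi(w^\circ)$. By (7), $f$ has a minimizer of norm at most $B$. For small $\delta$, we also have $f^*\le\varepsilon/12$.

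To check the profile, let $x$ be a unit vector supported on $U$. We have $\|\nabla\psi\|\le\delta/B$, $\|\nabla^2\psi\|\le\delta/B^2$ and $\lambda_i,\lambda_{i+1}\ge\rho_i$. Along any line in direction $x$, the second derivative of $f$ is therefore almost everywhere at most
$$6\varepsilon\sum_i\frac{\langle v_i,x\rangle^2}{\rho_i\mu_i}+O(\delta)\le\frac12\sum_i\beta(U_i)\langle v_i,x\rangle^2+O(\delta).$$
By Cauchy–Schwarz and (6),
$$\beta(U_i)\langle v_i,x\rangle^2\le\beta(U)\sum_l\langle v_{i,l},x\rangle^2.$$
Summing over $i$ bounds the second derivative by $\beta(U)/2+O(\delta)\le\beta(U)$.

In the IID case, let $f_k=f$. In the non-IID case, let
$$f_k=\frac{K}{K_k}\,\varepsilon\sum_{i\equiv k\ (\mathrm{mod}\ 2)}F_i,$$
where $K_k$ counts the workers with the same parity as $k$. These functions average to $f$, and $K/K_k\le3$.

**Step 3: The oracle.** We can write
$$\nabla f_k(w)=\sum_{i=1}^M\gamma_iv_i+\gamma_0\nabla\psi(w),\qquad |\gamma_i|\le\frac{3\varepsilon}{\sqrt{\mu_i}},\quad |\gamma_0|\le3\varepsilon M.$$
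Let $i(w)$ be the largest $i\ge1$ with $\gamma_i\ne0$, or $0$ if there is none. The oracle makes three unbiased changes, using independent randomness.

1. If $i(w)\ge1$, it multiplies $\gamma_{i(w)}$ by $\mathbf 1\{\zeta\le q_{i(w)}\}/q_{i(w)}$. Each query has its own uniform variable $\zeta\in[0,1]$.
2. It randomly rounds each resulting coefficient of $v_1,\dots,v_M$ to an adjacent multiple of $\delta$. Zero stays zero.
3. With probability $1/(8KR)$, it multiplies the term $\gamma_0\nabla\psi$ by $8KR$. Otherwise it drops this term.

The first change adds variance only at nodes of noisy segments. There $\mu_iq_i\ge B^2/(16n')$, so the added variance is at most $144\varepsilon^2n'/B^2\le\sigma^2/2$. The other changes add $O(\delta^2)$. The oracle is therefore valid for small $\delta$.

With probability at least $7/8$, the term $\gamma_0\nabla\psi$ is dropped from all replies. On this event, every reply is a combination of the $v_i$ whose coefficients belong to a fixed finite set. This set does not depend on the dimensions.

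**Step 4: Unseen directions cannot be guessed.** Let $\omega$ list the coefficients of all $KR$ replies, together with any extra broadcast bits. The number of possible lists is finite and independent of the dimensions.

The *level* of a reply, or of a worker's information, is the largest $i$ for which some $v_{i,l}$ appears in it with nonzero coefficient. It is $0$ if there is no such $i$. Levels are determined by $\omega$. We treat the output as one further query, made with all information.

Fix the algorithm's random seed, a list $\omega$, and a query whose information has level $j$. With $\omega$ fixed, the query point $w$ is a function of the vectors $v_{i,l}$ with $i\le j$ only. Conditionally on these vectors, every $i>j$ satisfies
$$\mathbb E\langle w,v_{i,l}\rangle^2\le\frac{\|w\|^2}{d_l-M}.$$
Since $\psi(w)\ge\delta\|w\|/B$, Markov's inequality and a finite union bound show the following for sufficiently large dimensions. With probability at least $7/8$, simultaneously for all lists and all queries,
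$$|u_i(w)|\le\psi(w)/2\quad\text{for every }i>j.\tag{8}$$
In particular, this holds for the list produced by the actual run.

By (8), the argument of $h$ in $F_i$ is nonpositive for $i\ge j+2$. Hence $i(w)\le j+1$. The reply has level at most $j+1$, and it reaches $j+1$ only if $i(w)=j+1$ and $\zeta\le q_{j+1}$.

**Step 5: Progress within a segment.** We show by induction on $s$ that all replies through segment $s$ have level below $sJ$, outside one further event of probability at most $1/8$.

Suppose that all replies before segment $s$ have level at most $(s-1)J$. Call this segment $I$, and suppose that a reply in $I$ reaches level at least $sJ$. Consider the first iteration in which this happens.

*If $I$ is a gap,* the largest level among all replies grows by at most one per iteration. Each increase to a node of segment $s$ requires a query with $\zeta\le q_I$. Thus at least $J$ of the $n_I$ queries in the gap have $\zeta\le q_I$.

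*If $I$ is an interval,* no layer of $U_I$ is synchronized inside it, and all its nodes are supported on $U_I$. Up to the iteration under consideration, a worker can therefore exceed level $(s-1)J$ only through its own replies. Some worker must make $J$ consecutive one-level advances by itself. In the non-IID case this is impossible, because a nonzero $i(w)$ always has that worker's parity. In the IID case, at least $J$ of that worker's $n_I$ queries must have $\zeta\le q_I$.

For a fixed collection of $n_I$ queries, $J$ such successes are impossible if $n_I<J$. For a noisy segment, their probability is at most
$$\binom{n_I}{J}q_I^J\le(\mathrm e/8)^J\le\mathrm e^{-J}\le\frac1{8KR}.$$
There are at most $KR$ collections, which proves the claim.

**Step 6: The error.** With probability at least $5/8$, the output uses information of level below $M$ and satisfies (8). By (7),
$$f(\hat w)\ge\frac\varepsilon2-\frac{\varepsilon\psi(\hat w)}2\ge\frac\varepsilon2-\frac{f(\hat w)}2.$$
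Thus $f(\hat w)-f^*\ge\varepsilon/3-\varepsilon/12=\varepsilon/4$. The expected error is at least $\varepsilon/8$ on average over the random vectors, and hence for some fixed choice of them. ∎

*Proof of the lower bound in Theorem 1.* Apply Lemma 3 to an optimal cover for the value of $n$ attaining $\mathcal E(\mathcal S)$. This proves the non-IID bound. For IID data, it gives
$$\mathrm{Risk}(\mathcal S)\ge\frac{c_1}{J^2}\min\Big\{\beta B^2,\mathcal E(\mathcal S),\frac{\sigma B}{\sqrt R}\Big\}.$$
The cover by single iterations also gives $\mathrm{Risk}(\mathcal S)\ge c_1\beta B^2/(J^2R^2)$. The average of these two bounds is at least $c_1\varepsilon_*/(2J^2)$. ∎

### C. Corollaries

*Proof of Corollary 3.* An interval of length $h$ misses only layers with $H_l\ge h$, so its price is at least $h/\sqrt W$. Hence $\Lambda(n)\ge(R-n)/\sqrt W$. The upper bound follows by considering $n\le R/2$ and $n>R/2$ separately.

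For the lower bound, let $h$ attain $W$ and let $U=\{l:H_l\ge h\}$. Choose weights $a\in\mathcal A$ attaining $\beta(U)$. Split the run into at most $2R/h$ windows of length at most $h$. Each layer of $U$ is synchronized at most once inside a window.

In each window, take the longest initial interval whose missed layers carry at least half the weight of $U$. If iterations remain, then more than half this weight has been synchronized in the window before the next iteration. Those layers are missed by the rest of the window. Each window is therefore covered by at most two intervals, each of price at most $\sqrt{2/\beta(U)}$. Thus $\Lambda(0)\le4\sqrt2R/\sqrt W$, and (1) completes the proof. ∎

*Proof of Corollary 4.* The bound on $R$ follows from (1), and $\mathrm{Comm}(\mathcal S)\ge c_{\rm tot}$ because $S_R=[L]$.

Fix $0<x<c_{\rm tot}$. Split the run greedily into maximal intervals whose internal synchronizations cost at most $x$ in total. Each interval except the last costs more than $x$ once its closing synchronization is included. There are therefore at most
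$$1+\frac{\mathrm{Comm}(\mathcal S)-c_{\rm tot}}x\le\frac{\mathrm{Comm}(\mathcal S)}x$$
intervals, each of price at most $\phi(x)^{-1/2}$. Since $\Lambda(0)\ge B/\sqrt\varepsilon$, taking the supremum over $x$ proves the first part.

For the second part, let $x_j=2^j\min_lc_l$ for $-1\le j\le j_*$, where $j_*$ is the first index with $x_j\ge c_{\rm tot}$. Let $X_j$ attain $\phi(x_j)$, so that $X_{-1}=\emptyset$ and $X_{j_*}=[L]$. For $j\ge0$, set
$$h_j=\Big\lfloor\frac{R\sqrt\varepsilon}{2B\sqrt{\phi(x_{j-1})}}\Big\rfloor\ge1.$$
These numbers are nondecreasing. Synchronize layer $l$ at the multiples of $h_j$, where $j$ is the first index with $l\in X_j$.

Given $h\le h_{j_*}$, let $j$ be the first index with $h_j\ge h$. All layers with period at least $h$ lie outside $X_{j-1}$. Therefore
$$W\le\max_jh_j^2\phi(x_{j-1})\le\frac{R^2\varepsilon}{4B^2}.$$
Corollary 3 and $R\ge2R_\varepsilon$ give $\mathcal E(\mathcal S)\le\varepsilon$. Finally,
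$$\mathrm{Comm}(\mathcal S)-c_{\rm tot}\le\sum_{j=0}^{j_*}\frac{x_jR}{h_j}\le\sum_{j=0}^{j_*}\frac{8Bx_{j-1}\sqrt{\phi(x_{j-1})}}{\sqrt\varepsilon}\le\frac{8(j_*+1)QB}{\sqrt\varepsilon},$$
and $j_*+1\le2+\log_2(c_{\rm tot}/\min_lc_l)$. ∎

*Proof of Corollary 5.* Let $\mathcal P$ be the partition into groups, and let $\kappa=H^2\max_h\beta(\mathcal L_h)$. Subadditivity of the profile gives $\kappa\ge\beta$. The set $Z$ is empty, and $\|Cv\|_{\mathcal P}^2\le\kappa\|Pv\|^2$ for every draw. The sampling is therefore $\kappa$-regular, and Theorem 2 applies. ∎
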